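# How Large Must Nonzero Secondary Effects Be? Sharp Thresholds for Integrating Many Secondary Outcomes in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Secondary outcomes that an exposure does not affect can reduce the variance of a primary estimate. For fixed parameters and a fixed number $M$ of outcomes, the PEPSI estimator of Deng et al. (2025) matches an oracle that knows which effects are zero. We ask when any estimator can do so uniformly as $M\to\infty$. We work in Gaussian regression with one exposure and known error covariance. Each secondary effect is either zero or at least $\sqrt{c\log M}$ standard errors in size.

Over arbitrary covariances, the critical value is $c=8$. If the secondary errors are uncorrelated and their association with the primary error is spread diffusely, it is a constant $c_*$ defined by an obstacle problem in the complex plane, with $0.383<c_*\le4/\pi^2$. Above $c_*$, an additive estimator matches the oracle. Below $c_*$, no estimator or confidence interval improves asymptotically on the unadjusted analysis in the worst case, even if at least 99% of the effects are known to be zero. In the same setting, rules that keep, drop or down-weight each outcome separately have critical value $1$. Their sample size requirement can therefore be divided by a factor between 2.46 and 2.61, and by no more.

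## 1 Introduction

Biomedical studies often record many secondary outcomes along with the primary one. If an exposure has no effect on a secondary outcome, its estimated effect is pure noise. That noise can be used to predict, and then remove, part of the noise in the primary estimate. Chen et al. (2022, 2023) use restrictions supplied by the analyst for this purpose. The PEPSI method of Deng et al. (2025) finds the zero effects from the data, one outcome at a time, and then projects on the selected estimating functions. Its theory holds the parameters and the number of outcomes fixed, and its authors name inference with thousands of outcomes as an open difficulty.

Some condition on the nonzero effects is unavoidable, because oracle properties are not uniform near zero (Leeb and Pötscher, 2008). Without such a condition, a gain in one place must be paid for in another (Bickel, 1984; Armstrong et al., 2023). The usual remedy is to assume that nonzero effects are large enough for exact selection. When zero and nonzero effects are both common, this takes $\sqrt{8\log M}$ standard errors (Butucea et al., 2018). Ndaoud (2019) studies how a minimum effect size helps in estimating a whole sparse vector, and Collier et al. (2017) give minimax rates for its sum without one. These results do not say how much separation a single primary estimate needs. To our knowledge, that threshold has not been determined before.

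In this paper we determine it in Gaussian regression with one exposure and known covariance. Let the separation be $\sqrt{c\log M}$ standard errors, with $M\to\infty$.

1. For uncorrelated secondary errors with diffuse association, the guaranteed gain jumps from nothing to the full oracle gain at a constant $c_*\in(0.383,4/\pi^2]$.
2. In that setting, outcome-by-outcome selection has critical value $1$, under the best possible tuning.
3. Over arbitrary covariances, the critical value is $8$. The requirement of exact selection cannot be relaxed in general.

Several tools are borrowed. Cancelling bias with oscillating scores under a separation condition follows Wu and Yang (2019). Combining convex duality with complex analysis follows Polyanskiy and Wu (2019). We also use a van Trees argument (Gill and Levit, 1995), the quadratic growth estimate for obstacle problems (Caffarelli, 1998), and the $\bar\partial$ construction of peaked entire functions (see Berman, 2009). All proofs are in the Supplementary Material.

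## 2 Preliminaries

### 2.1 Notations and Basic Set-up

For subjects $i=1,\dots,n$, let $y_{mi}=b_mx_i+e_{mi}$. The index $m=0$ is the primary outcome and $m=1,\dots,M$ are the secondary outcomes. The $x_i$ are fixed, with $\sum x_i^2=n$. The error vectors are i.i.d. centered normal, with positive definite covariance and standard deviations $\sigma_m$. The covariance is known except in Corollary 1.

The standardized least squares estimates $Y=\sqrt n\,\hat b_0/\sigma_0$ and $Z_m=\sqrt n\,\hat b_m/\sigma_m$ are sufficient. They satisfy

$$Y=\beta+F,\qquad Z=\theta+\xi,\qquad \begin{pmatrix}F\\ \xi\end{pmatrix}\sim N\left(0,\begin{pmatrix}1&\rho^T\\ \rho&\Sigma\end{pmatrix}\right).$$

The naive estimator $Y$ has variance 1. With $S=\{m:\theta_m=0\}$, the oracle estimator and its variance are

$$T_S=Y-\rho_S^T\Sigma_{SS}^{-1}Z_S,\qquad v_S=1-\rho_S^T\Sigma_{SS}^{-1}\rho_S .$$

For least squares estimating functions, $v_S$ is the variance in Theorem 2 of Deng et al. (2025), divided by the naive variance.

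Let $A_\tau=\{0\}\cup\{t\in\mathbb R:|t|\ge\tau\}$ and $\Theta(\tau)=A_\tau^M$. For $0<\pi_0<1$, let

$$\Theta(\tau,\pi_0)=\{\theta\in\Theta(\tau):\ |S|\ge\pi_0M,\ \ \|\rho_S\|^2\ge\pi_0\|\rho\|^2\}.$$

The parameter $\beta$ is always unrestricted. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

We call $\rho$ *diffuse* if $\max_m|\rho_m|\le M^{-1/2+o(1)}$ and $\liminf\|\rho\|>0$. The basic example is $\Sigma=I$ with $\rho_m=R/\sqrt M$, where many outcomes each explain a small share of the primary error.

### 2.2 Two Extreme Regimes

*Full borrowing is possible* if some estimators $T$ satisfy

$$\sup_{\beta,\ \theta\in\Theta(\tau)}E(T-T_S)^2\to0\qquad(M\to\infty).$$

*Borrowing is impossible on* a sequence of sets $\Theta_M$ if both of the following hold, with suprema over $\beta\in\mathbb R$ and $\theta\in\Theta_M$.

- Every sequence of estimators has $\liminf\sup E(T-\beta)^2\ge1$.
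- Every sequence of intervals with uniform asymptotic coverage at least $1-\alpha$ has $\liminf\sup E(\text{length})\ge2\Phi^{-1}(1-\alpha/2)$.

## 3 The Threshold for Integration

### 3.1 Single Secondary Data

With one outcome, we would like a score $\psi(Z)$ that behaves like $Z$ when the effect is zero and like $0$ otherwise. Biases add up over outcomes, so what matters is how small the bias can be made on $|t|\ge\tau$. The mean $\mu=\psi*\phi$ extends to an entire function, and a bound on the variance of $\psi$ limits its growth. This leads to the following definitions.

Let

$$q(x)=\max_{z\in\mathbb R}\left\{\frac{\operatorname{dist}(z,A_1)^2}{4}-\frac{(z-x)^2}{2}\right\}
=\begin{cases}x^2/2,&|x|\le1/4,\\ 1/16-(|x|-1/2)^2/2,&1/4\le|x|\le3/4,\\ (1-|x|)^2/2,&3/4\le|x|\le1,\\ 0,&|x|\ge1,\end{cases}$$

and put $Q(x+iy)=q(x)+y^2/2$. Call the real half-lines $|x|\ge1$ the *slits*. A subharmonic function $u$ on $\mathbb C$ is *$\lambda$-admissible* if

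$$u\le Q,\qquad u(0)=0,\qquad u\le-\lambda\ \text{ on the slits}.$$

Define

$$\lambda_*=\sup\{\lambda:\text{a }\lambda\text{-admissible function exists}\},\qquad c_*=\frac1{2\lambda_*}.$$

**Theorem 1.**

*(a) If $0<\lambda<\lambda_*$, there is $\varepsilon>0$ with the following property. For all large $\tau$ there is an odd function $\psi$ such that*

$$|E\psi(X)|\le e^{-\lambda\tau^2},\qquad E\{\psi(X)-X1(t=0)\}^2\le e^{-\varepsilon\tau^2}\tag{1}$$

*whenever $X\sim N(t,a^2)$, $t\in A_\tau$ and $|a-1|\le\varepsilon$.*

*(b) If $\lambda>\lambda_*$, there are $\varepsilon>0$ and $B>1$ with the following property. Put $J=\{\tau\le|t|\le B\tau\}$ and $\omega(z)=\exp\{-\operatorname{dist}(z,J\cup\{0\})^2/2\}$. For all large $\tau$ and all $\psi\in L^2(\omega)$, the function $\mu=\psi*\phi$ satisfies*

$$|\mu'(0)|\le e^{\lambda\tau^2}\sup_J|\mu|+e^{-\varepsilon\tau^2}\|\psi\|_{L^2(\omega)}.\tag{2}$$

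*(c) We have $\pi^2/8\le\lambda_*<\pi^2/8+0.07$. Hence $0.383<c_*\le4/\pi^2$.*

For comparison, keeping $Z$ when $|Z|\le\tau/2$ gives bias exponent $1/8$. A much lower cutoff brings the exponent close to $1/2$. Theorem 1 shows that the best exponent exceeds $1.23$.

### 3.2 Multiple Secondary Data

When $\Sigma=I$, we add up the scores.

**Algorithm 1.**

1. Choose $c_0>c_*$ and $\lambda\in(1/(2c_0),\lambda_*)$. For example, take $c_0=0.41$ and $\lambda=1.23$.
2. Take an odd $\psi$ satisfying the convex constraints (1) at $\tau_0=\sqrt{c_0\log M}$.
3. Output $T=Y-\sum_m\rho_m\psi(Z_m)$ and $\hat v=1-\sum_m\rho_m^2\,1(|Z_m|\le\tau_0/2)$.

**Theorem 2.** *Let $\tau=\sqrt{c\log M}$ with $c>0$.*

*(a) If $\Sigma=I$ and $c>c_*$, full borrowing is possible. Algorithm 1 achieves it for any $c_0\in(c_*,c)$.*

*(b) Suppose $\rho$ is diffuse and $\Sigma\succeq\kappa I$ for a fixed $\kappa\in(0,1]$. If $c<\kappa c_*$, borrowing is impossible on $\Theta(\tau,\pi_0)$ for every $\pi_0<1$.*

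For $\Sigma=I$ and diffuse $\rho$, the two parts meet at $c_*$. There is no range of $c$ in which only part of the gain can be guaranteed.

For example, take $\rho_m^2=0.8/M$ and $\pi_0=0.99$. The oracle variance is at most $0.208$ throughout $\Theta(\tau,\pi_0)$. Below $c_*$, every estimator has worst-case mean squared error at least $1-o(1)$. This happens even though thresholding misclassifies a vanishing fraction of the outcomes for every $c>0$.

The lower bound remains true when the covariance is unknown. The upper bound also survives estimation of the scales and of $\rho$.

**Corollary 1.** *In Theorem 2(a), suppose that $\sigma_0,\dots,\sigma_M$ and $\rho$ are unknown, $M/n\to0$, and $\limsup\|\rho\|<1$. Run Algorithm 1 with residual standard deviations and correlations. Uniformly over $\beta$ and $\Theta(\tau)$, the estimate differs from the oracle by $o_P(1)$ standard errors, and its Wald interval has asymptotically nominal coverage and oracle length.*

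## 4 Comparison with Selection

### 4.1 Case 1: Uncorrelated Secondary Outcomes

With $\Sigma=I$ and $\rho$ known, selecting outcomes separately and then projecting gives

$$T_\chi=Y-\sum_m\rho_m\chi_m(Z_m)Z_m ,$$

where $\chi_m$ indicates that effect $m$ was declared zero. This is the known-covariance version of PEPSI. We allow any measurable $\chi_m:\mathbb R\to[0,1]$, depending on $M$ and $n$.

**Theorem 3.** *Let $\Sigma=I$, let $\rho$ be diffuse, and let $\tau=\sqrt{c\log M}$.*

*(a) If $c>1$, the choice $\chi_m(z)=1(|z|\le\sqrt\tau)$ achieves full borrowing.*

*(b) Let $0<c<1$. Suppose the mean squared error of $T_\chi$ at $\theta=0$ is at most $1-\varepsilon$ for a fixed $\varepsilon>0$. Then its worst-case mean squared error on $\Theta(\tau)$ is at least $M^{1-c-o(1)}$.*

For $c_*<c<1$, any fixed gain from separate selection thus comes with diverging worst-case risk, while Algorithm 1 matches the oracle.

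To translate this into sample sizes, suppose each nonzero $|b_m|/\sigma_m$, $m\ge1$, is at least $\Delta$. Then $\tau^2=n\Delta^2$. Separate selection needs $n\sim\Delta^{-2}\log M$, and the best estimator needs $n\sim c_*\Delta^{-2}\log M$. The ratio is $2\lambda_*\in(2.46,2.61)$.

### 4.2 Case 2: Arbitrarily Correlated Secondary Outcomes

**Theorem 4.** *Let $\tau=\sqrt{c\log M}$.*

*(a) If $c>8$, full borrowing is possible for every sequence of covariances.*

*(b) Let $0<c<8$ and $0<R<1$. There are covariances and sets $\Theta_M\subset\Theta(\tau)$ on which borrowing is impossible, although $v_S\le1-R^2+o(1)$ uniformly on $\Theta_M$.*

The example in (b) has strongly collinear outcomes. It shows that a guarantee covering all covariances needs the same separation as exact selection.

## 5 Discussion

These results are consistent with the fixed-parameter theory of PEPSI. They identify what a uniform guarantee requires when the number of outcomes grows.

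Several limits should be noted. The thresholds are first-order asymptotics in $\log M$, and we make no numerical claim for a study with a few dozen outcomes. The constant $c_*$ is characterized exactly, but we have no closed form for it and do not treat $c=c_*$. The improvement over selection is proved only for uncorrelated secondary errors. The strongly correlated simulation design of Deng et al. (2025) is not diffuse, and Theorem 2(b) does not apply to it.

## Supplementary Material

Below, $C$ denotes a constant that does not depend on $\tau$ or $M$, and $N,N'$ are independent standard normal variables. We use two standard results.

**(H)** (Hörmander, 1990, Theorem 4.4.2.) If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial h=f$ has a solution with

$$\int|h|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

**(L)** (Ransford, 1995, Theorem 3.4.3.) Let $u_j$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $u$ of $\limsup u_j$ is subharmonic or identically $-\infty$. If $u\le a$ on an open set, then $u_j\le a+o(1)$ uniformly on its compact subsets.

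The function $Q$ is $C^1$, and its Laplacian takes the values $2,0,2,1$ on the four ranges of $|x|$. So $Q$ is subharmonic. Also $|\nabla Q(w)|\le|w|$, and $Q(w)\ge|w|^2/4$ when $|x|\le1/2$. Write $Q_\tau(\zeta)=\tau^2Q(\zeta/\tau)$, and rescale $q$ and the function $U$ below in the same way.

### S1. Flattening an admissible function

**Lemma 1.** *If $0<\lambda<\lambda_*$, there are a subharmonic $U\le Q$ and constants $r\in(0,1/32]$ and $\delta_1>0$ such that*

- *$U=Q$ on $|w|\le r$;*
- *$U\le-\lambda$ on the slits;*
- *$U\le Q-\delta_1|w|^2$ on $|w|>1/4$.*

*Proof.* Take a $\lambda'$-admissible $u$ with $\lambda'>\lambda$. Choose $\delta>0$ so small that $(1-\delta)(1-2\delta)\lambda'\ge\lambda$. The function

$$u_1=(1-2\delta)u+\delta(y^2-x^2)/2$$

is $(1-2\delta)\lambda'$-admissible and satisfies $u_1\le Q-\delta|w|^2/2$.

Consider the subharmonic functions below $Q$ that equal $u_1$ on $|w|>1/4$. Their regularized supremum $u_2$ belongs to the same family. By Poisson modification on small discs, $u_2$ is harmonic on $\{|w|<1/4,\ u_2<Q\}$.

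Put $v=Q-u_2$. Then $v\ge0$ is lower semicontinuous and $v(0)=0$. On $|w|<1/4$ we have $\Delta v\le2$, with equality where $v>0$.

Let $|w|<1/16$ and $v(w)>0$. Let $w_0$ be a nearest zero of $v$, at distance $d\le|w|$. Since $v-|\cdot-w_0|^2/2$ is superharmonic, the mean of $v$ over the disc $D(w_0,2d)$ is at most $d^2$. Since $v$ is subharmonic on $D(w,d)\subset D(w_0,2d)$, it follows that $v(w)\le4d^2$. The function $v+(d^2-|\cdot-w|^2)/2$ is nonnegative and harmonic on $D(w,d)$, so Harnack's inequality gives $|\nabla v(w)|\le9d$. Thus $v$ is $C^1$ on $|w|<1/16$, with

$$v\le4|w|^2,\qquad|\nabla v|\le9|w| .$$

Let $\chi_0$ increase smoothly from 0 on $(-\infty,-1]$ to 1 on $[0,\infty)$. For $k\ge1$, put $\chi(w)=\chi_0\{k^{-1}\log(32|w|)\}$. Then $|\nabla\chi|\le C/(k|w|)$ and $|\Delta\chi|\le C/(k|w|)^2$. Hence $\Delta(\chi v)\le2+C/k$ on $|w|<1/16$.

For large $k$, the function $U=Q-(1-\delta)\chi v$ is therefore subharmonic on that disc. On $|w|>1/32$ it equals $\delta Q+(1-\delta)u_2$, which is also subharmonic. The three listed properties follow from the construction. ∎

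### S2. Proof of Theorem 1(a)

**Step 1: an entire function.** Take $U$ from Lemma 1. Let $\chi_1$ be a smooth cutoff, equal to 1 on $|w|\le r/2$ and to 0 on $|w|\ge r$. Put $k(\zeta)=\zeta\chi_1(\zeta/\tau)$. Then $\bar\partial k$ is bounded uniformly in $\tau$, and it is supported on an annulus where $2U_\tau=|\zeta|^2\ge r^2\tau^2/4$. By (H), there is $h$ such that $\mu=k-h$ is entire and

$$\int|h|^2e^{-2U_\tau}(1+|\zeta|^2)^{-2}\le C\tau^2e^{-r^2\tau^2/4}.$$

Let $D_\zeta$ be the disc of radius $1/(1+|\zeta|)$ about $\zeta=x+iy$, and let $k_{\rm av}(\zeta)$ be the mean of $k$ over it. The mean value property and Cauchy–Schwarz give

$$|\mu(\zeta)-k_{\rm av}(\zeta)|\le C\tau e^{-r^2\tau^2/8}(1+|\zeta|)^3\exp\Big(\sup_{D_\zeta}U_\tau\Big).\tag{3}$$

The supremum is at most $Q_\tau(\zeta)+1$. For $|\zeta|\ge\tau/2$ it is at most $Q_\tau(\zeta)+1-\delta_1(|\zeta|-1)^2$.

The difference $k_{\rm av}(\zeta)-\zeta1(|x|\le\tau/2)$ vanishes unless $|\zeta|\ge r\tau/4$ and $|x|\le\tau/2$. In that region it is $O(|\zeta|)$, while $Q_\tau\ge|\zeta|^2/4$. So for some $\varepsilon_1>0$ and all large $\tau$,

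$$|\mu(\zeta)-\zeta1(|x|\le\tau/2)|\le e^{-\varepsilon_1\tau^2}e^{Q_\tau(\zeta)}(1+|\zeta|)^{-2}\qquad(\zeta\in\mathbb C).\tag{4}$$

By upper semicontinuity, $U<-\lambda+r^2/16$ on a neighbourhood of any bounded part of the slits. Farther out along the slits, $U$ tends to $-\infty$ quadratically. Hence (3) gives an $\eta>0$ such that, for large $\tau$,

$$|\mu(\zeta)|\le\tfrac12e^{-\lambda\tau^2}\quad\text{if }|\zeta-t|\le\eta\tau\text{ for some real }t\text{ with }|t|\ge\tau.\tag{5}$$

**Step 2: deconvolution.** Define $\psi_0(z)=E\mu(z+iN)$. By (4) and Cauchy's theorem, for every real $x$,

$$\psi_0(z)=(2\pi)^{-1/2}\int\mu(x+iy)\,e^{(x+iy-z)^2/2}\,dy .$$

The same formula sends the function $\zeta$ to $z$.

Let $d(z)=\operatorname{dist}(z,A_\tau)$. Choose $x$ midway between $z$ and its nearest point in $A_\tau$, using the point $0$ in case of a tie. Then $q_\tau(x)+(x-z)^2/2=d(z)^2/4$. Also $|x|\le\tau/2$ exactly when $|z|\le\tau/2$. So (4) yields

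$$|\psi_0(z)-z1(|z|\le\tau/2)|\le Ce^{-\varepsilon_1\tau^2}e^{d(z)^2/4}.\tag{6}$$

Let $\psi$ be the odd part of $\operatorname{Re}\psi_0$. It also satisfies (6).

**Step 3: moments.** Let $X\sim N(t,a^2)$ with $t\in A_\tau$ and $|a-1|\le\varepsilon$. We have $d(z)\le\min(|z-t|,\tau/2)$, and $d(z)=0$ for $|z|\ge\tau$. Hence $Ee^{d(X)^2/2}\le1+C\tau e^{\varepsilon\tau^2}$. Together with (6) and the normal tail bound, this proves the second inequality in (1) for small $\varepsilon$.

For $t=0$, oddness gives $E\psi(X)=0$. For $|t|\ge\tau$, write $aN+iN'$ in law as $bN$ plus an independent rotation-invariant complex normal variable. Here $b=\sqrt{a^2-1}$ is real or imaginary. The expectation below converges absolutely by (4), so the mean value property gives

$$E\psi_0(X)=E\mu(t+aN+iN')=E\mu(t+bN).$$

On the event $|bN|\le\eta\tau$ we use (5). Elsewhere we use $|\mu(\zeta)|\le e^{\tau^2+y^2/2}$, which follows from (4). That part contributes at most $C\exp\{\tau^2-\eta^2\tau^2/(4|b|^2)\}$, which is below $\frac12e^{-\lambda\tau^2}$ for small $\varepsilon$. Taking real and odd parts preserves the bound. ∎

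### S3. Proof of Theorem 1(b)

For $\psi\in L^2(\omega)$, the function $\mu$ is entire. If $|x|\le B\tau$, Cauchy–Schwarz gives

$$|\mu(x+iy)|^2\le\|\psi\|_{L^2(\omega)}^2\,e^{y^2}\int\frac{e^{-(z-x)^2}}{\omega(z)}\,dz\le C\tau\|\psi\|_{L^2(\omega)}^2\,e^{2Q_\tau(x+iy)},\tag{7}$$

with $C$ absolute. Indeed, the integrand is at most $e^{2q_\tau(x)}$ for $|z|\le\tau$, and at most $e^{-(z-x)^2/2}$ otherwise.

Suppose the claim fails. Taking $B=j$ and $\varepsilon=1/j$, we obtain $\tau_j\ge j$ and $\psi_j$ with

$$\mu_j'(0)=1,\qquad\sup_J|\mu_j|\le e^{-\lambda\tau_j^2},\qquad\|\psi_j\|_{L^2(\omega)}\le e^{\tau_j^2/j}.$$

Put $u_j(w)=\tau_j^{-2}\log|\mu_j(\tau_jw)|$. By (7), $u_j\le Q+o(1)$ locally uniformly. Let $u\le Q$ be the regularized upper limit in (L).

If $u(0)<0$, then (L) bounds $u_j$ by a negative constant on a fixed disc about 0, for large $j$. Cauchy's estimate then contradicts $\mu_j'(0)=1$. So $u(0)=0$.

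Now take a large disc centered at 0 and remove the slits. This domain is simply connected, hence regular for the Dirichlet problem. For large $j$, the $u_j$ lie below one harmonic function, with boundary value $-\lambda$ on the slits and a constant value on the circle. This function tends to $-\lambda$ at each slit point inside the disc. Hence $u\le-\lambda$ on the slits.

Thus $u$ is $\lambda$-admissible, contradicting $\lambda>\lambda_*$. ∎

### S4. Proof of Theorem 1(c)

We solve the problem with obstacle $y^2/2$ by the classical hodograph method. For $\operatorname{Re}s>0$, let

$$g(s)=s\arctan(1/s)=\int_0^1\frac{s^2}{s^2+t^2}\,dt .$$

On the positive real axis, $g$ increases from 0 to 1. On the imaginary axis,

$$g(i\sigma)=\sigma\operatorname{artanh}\sigma+i\pi\sigma/2\quad(|\sigma|<1),\qquad g(i\sigma)=\sigma\operatorname{artanh}(1/\sigma)\quad(|\sigma|>1).$$

The last expression decreases from $\infty$ to 1 as $|\sigma|$ increases. Let

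$$\Omega=\{x+iy:\ |y|<\pi/2,\ x>(2y/\pi)\operatorname{artanh}(2y/\pi)\}\setminus[1,\infty).$$

In the first quadrant, $\operatorname{Im}g>0$. On the Riemann sphere, $g$ maps the boundary of that quadrant bijectively onto the boundary of the upper half of $\Omega$. By the argument principle and reflection, $g$ maps the right half-plane conformally onto $\Omega$.

**Lower bound.** Put

$$G(s)=-\frac\pi4\{s^2\arctan(1/s)-s+\arctan s\},$$

so that $G'=-(\pi/2)s\,g'$. Define $u=\operatorname{Re}G\circ g^{-1}$ on $\Omega$. At the point $g(s)$,

$$u_x=-(\pi/2)\operatorname{Re}s,\qquad u_y=(\pi/2)\operatorname{Im}s .$$

On the curved boundary, $u=y^2/2$ and $\nabla u=(0,y)$. On the slit, $u=-\pi^2/8$. The signs of the derivatives show that $-\pi^2/8\le u\le y^2/2$ in $\Omega$.

Extend $u$ evenly to $-\overline\Omega$, and set $u=y^2/2$ elsewhere. Off the slits, $u$ is $C^1$ with piecewise nonnegative Laplacian. On the slits it attains its global minimum, so the sub-mean inequality holds there too. Thus $u$ is $\pi^2/8$-admissible.

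**Upper bound.** Let $0<\lambda<\lambda_*$ and take $U$ from Lemma 1. Then $U\circ g$ is subharmonic and bounded above on the right half-plane. It is nonnegative at small real $s>0$. Poisson's inequality gives

$$0\le\int_0^1\frac{\pi^2\sigma^2/8+q(\sigma\operatorname{artanh}\sigma)}{s^2+\sigma^2}\,d\sigma-\lambda\int_1^\infty\frac{d\sigma}{s^2+\sigma^2}.$$

Letting $s\downarrow0$ and then $\lambda\uparrow\lambda_*$, we obtain

$$\lambda_*\le\frac{\pi^2}8+\int_0^1\frac{q(\sigma\operatorname{artanh}\sigma)}{\sigma^2}\,d\sigma .$$

We bound the integral in four pieces.

- On $[0,0.55]$, use $q(x)\le x^2/2$ and $\operatorname{artanh}^2\sigma\le\sigma^2/(1-\sigma^2)$. The contribution is at most $(\operatorname{artanh}0.55-0.55)/2<0.0342$.
- On $[0.55,0.75]$, the bound $q\le1/16$ gives less than $0.0304$.
- On $[0.75,0.84]$, the argument of $q$ exceeds $0.729$, so $q<0.037$. This gives less than $0.0053$.
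- Beyond $0.84$, the argument exceeds 1 and $q=0$.

The sum is below $0.07$. ∎

### S5. A criterion for impossibility

**Lemma 2.** *Let $\theta$ be random and independent of $(F,\xi)$, and let $p$ be the marginal density of $Z$. Then $E|E(F\mid Z)|=\|\rho\cdot\nabla p\|_1$. If this tends to 0 and $P(\theta\in\Theta_M)\to1$, borrowing is impossible on $\Theta_M$.*

*Proof.* Tilting by $e^{sF-s^2/2}$ shifts $\xi$ by $s\rho$. Hence

$$E(e^{sF-s^2/2}\mid Z)=p(Z-s\rho)/p(Z).$$

Differentiating at $s=0$ gives the identity. Moreover, the right side is within $|s|\,\|\rho\cdot\nabla p\|_1$ of 1 in $L^1$. So the conditional moment generating function of $F$ converges in probability, at every $s$, to that of $N(0,1)$. Therefore the Kolmogorov distance between the law of $F$ given $Z$ and $N(0,1)$ tends to 0 in probability.

Draw $\beta$ independently and uniformly from $[-M,M]$. Up to total variation error $o(1)$, $Y$ is then independent of $(F,Z)$. Since $\beta=Y-F$, every interval $I=I(Y,Z)$ satisfies

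$$P(\beta\in I)\le E\{2\Phi(|I|/2)-1\}+o(1).$$

This remains true after conditioning on $\theta\in\Theta_M$. Jensen's inequality now gives the bound on expected length.

For an estimator $T$, take $I=[T-x,T+x]$ and apply Fatou's lemma to $E(T-\beta)^2=\int_0^\infty2xP(|T-\beta|>x)\,dx$. ∎

### S6. Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** Since $\Sigma=I$, we have $\|\rho\|<1$ and $\sum|\rho_m|\le\sqrt M$. By independence and (1),

$$E(T-T_S)^2\le e^{-\varepsilon\tau_0^2}+Me^{-2\lambda\tau_0^2}\to0,$$

because $2\lambda c_0>1$. ∎

**Corollary 1.** The residuals are independent of $(Y,Z)$, and their law does not depend on $(\beta,\theta)$. Put $a_m=\sigma_m/\hat\sigma_m$. Since $M/n\to0$, both $\max_m|a_m-1|$ and $\|\hat\rho-\rho\|$ tend to 0 in probability.

Since $c_0<c$, with probability tending to one all $a_m\theta_m$ lie in $A_{\tau_0}$. Applying (1) conditionally on the residuals gives

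$$\sum_m\hat\rho_m\psi(a_mZ_m)=\sum_{m\in S}\hat\rho_ma_m\xi_m+o_P(1)=\sum_{m\in S}\rho_m\xi_m+o_P(1).$$

Each indicator in $\hat v$ differs from $1(m\in S)$ with probability tending to 0, uniformly in $m$. So $\hat v-v_S=o_P(1)$. All these bounds are uniform in the parameters. Finally, $T_S-\beta\sim N(0,v_S)$, and $v_S$ is bounded away from 0. ∎

**Theorem 2(b).** First let $\Sigma=I$ and $c<c_*$. Choose $\lambda>\lambda_*$ with $\lambda c<1/2$.

**Step 1: imitating a shift of the zero effects.** Apply (2) with $\tau'=\tau+3$ in place of $\tau$, and let $J$ and $\omega$ be as defined there. By Hahn–Banach, the functional $(\mu|_J,\psi)\mapsto\mu'(0)$ extends to $C(J)\times L^2(\omega)$ with the same bound. This gives a signed measure $\nu$ on $J$ and a function $e$ with

$$-\phi'=\nu*\phi+e,\qquad\|\nu\|\le e^{\lambda\tau'^2},\qquad\int e(z)^2/\omega(z)\,dz\le\exp(-2\varepsilon\tau'^2).$$

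The total mass $\nu(J)=-\int e(z)\,dz$ is at most $C\sqrt\tau\exp(-\varepsilon\tau^2)$ in absolute value. Subtract a point mass of that size at 0 from $\nu$, and adjust $e$ to keep the identity. Now $\nu$ has total mass zero, $\|\nu\|\le M^{\lambda c+o(1)}$, and $\int e(z)^2/\omega(z)\,dz\le C\tau\exp(-2\varepsilon\tau^2)$.

**Step 2: a family of priors.** Fix $\pi_1\in(\pi_0,1)$. Put

$$\gamma=\max_m|\rho_m|,\qquad L=\log M,\qquad\delta=L\gamma\|\nu\|\le M^{\lambda c-1/2+o(1)}.$$

For $|a|\le L\gamma$, the measure $\nu_a=\pi_1a\nu+L\gamma|\nu|$ is nonnegative and has mass $\delta$. Let $H_a$ be the uniform law on $\{\tau+1\le|t|\le B\tau'+2\}$, shifted by $a$. With $\delta_0$ the unit mass at 0, define

$$P_a=\pi_1\delta_0+\nu_a+(1-\pi_1-\delta)H_a,\qquad f_a=P_a*\phi .$$

For large $M$, $P_a$ is a probability measure on $A_\tau$. The support of $H_a$ contains the unit neighbourhood of $J$, so $f_a\ge\omega/(C\tau)$. Moreover,

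$$r_a:=\partial_af_a+f_a'=-\pi_1e+(\nu_a*\phi)',\qquad\int r_a=0 .$$

By Cauchy–Schwarz, $\int\{(\nu_a*\phi)'\}^2/(\nu_a*\phi)\le\delta$. Hence, for some $\varepsilon_2>0$ and all large $M$,

$$\sup_a\int r_a^2/f_a\le C\tau^2\exp(-2\varepsilon\tau^2)+2\delta\le M^{-\varepsilon_2}.$$

**Step 3: mixing over the shift.** Draw $s$ from the density $w(s)=L^{-1}(1-|s|/L)_+$. Given $s$, draw the $\theta_m\sim P_{s\rho_m}$ independently. Each is zero with probability at least $\pi_1$. Since $\gamma/\|\rho\|\to0$, Chebyshev's inequality gives $P\{\theta\in\Theta(\tau,\pi_0)\}\to1$.

Let $p_s(z)=\prod_mf_{s\rho_m}(z_m)$, so that $p=\int p_s\,w(s)\,ds$. Then

$$\rho\cdot\nabla p_s=-\partial_sp_s+p_s\sum_m\rho_m\frac{r_{s\rho_m}(z_m)}{f_{s\rho_m}(z_m)}.$$

Under $p_s$, the summands are independent and centered. Integrating by parts in $s$ gives

$$\|\rho\cdot\nabla p\|_1\le2/L+\|\rho\|M^{-\varepsilon_2/2}\to0,$$

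since $\|\rho\|\le\sqrt M\gamma\le M^{o(1)}$. Lemma 2 applies.

**Step 4: general $\Sigma$.** Steps 1–3 used only that $\rho$ is diffuse. Carry them out with $c/\kappa$ in place of $c$, and multiply $\theta$ by $\sqrt\kappa$. The law of $Z$ is then the law constructed above, scaled by $\sqrt\kappa$ and convolved with $N(0,\Sigma-\kappa I)$. Scaling multiplies $\|\rho\cdot\nabla p\|_1$ by $\kappa^{-1/2}$, and convolution does not increase it. Lemma 2 applies again. ∎

### S7. Proof of Theorem 3

**(a)** The score $z1(|z|\le\sqrt\tau)$ has mean zero at $t=0$. For $|t|\ge\tau$, its mean is at most

$$\sqrt\tau\,e^{-(\tau-\sqrt\tau)^2/2}=M^{-c/2+o(1)}$$

in absolute value. Its mean squared distance from $Z1(t=0)$ tends to 0 uniformly on $A_\tau$. The calculation in the proof of Theorem 2(a) finishes the argument.

**(b)** Put $a_m=E\{N^2\chi_m(N)\}\ge0$. The mean squared error at $\theta=0$ is at least $1-2\sum\rho_m^2a_m$. Hence

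$$\sum_m|\rho_m|a_m\ge\frac{\varepsilon}{2\max_m|\rho_m|}\ge M^{1/2-o(1)}.$$

Let $\mu_m(t)=\int z\chi_m(z)\phi(z-t)\,dz$. Since $z\sinh(\tau z)\ge\tau z^2$,

$$\mu_m(\tau)-\mu_m(-\tau)=2e^{-\tau^2/2}\int z\sinh(\tau z)\chi_m(z)\phi(z)\,dz\ge2\tau e^{-\tau^2/2}a_m .$$

The biases at the two points $\theta=\pm\tau\operatorname{sign}(\rho)$ therefore differ by at least $M^{(1-c)/2-o(1)}$. One of them has square at least $M^{1-c-o(1)}$. ∎

### S8. Proof of Theorem 4

**(a)** Let $\hat S=\{m:|Z_m|\le\tau/2\}$. Then $P(\hat S\ne S)\le2M^{1-c/8}$. Subtract from $Y$ the correction $\rho_{\hat S}^T\Sigma_{\hat S\hat S}^{-1}Z_{\hat S}$, truncated to $[-\log M,\log M]$. The oracle correction is centered normal with variance at most 1. So, uniformly,

$$E(T-T_S)^2\le o(1)+2(\log M)^2P(\hat S\ne S)+2\{3P(\hat S\ne S)\}^{1/2}\to0 .$$

**(b)** Assume $M=2k$. For odd $M$, append an independent outcome with zero effect. Let $V,V',\epsilon_i,\epsilon_m'$ be independent standard normal variables, and let $\bar\epsilon$ be the mean of $\epsilon_1,\dots,\epsilon_k$. Put $F=RV+\sqrt{1-R^2}\,V'$ and

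$$\sigma\xi_m=\epsilon_i-\bar\epsilon+\frac{\tau^2V+\epsilon_m'}{k},\qquad m\in\{2i-1,2i\}.$$

Here $\sigma^2=1-1/k+(\tau^4+1)/k^2$, which is at most 1 for large $M$. The joint covariance is positive definite with unit diagonal.

Let $\Theta_M\subset\Theta(\tau)$ consist of the vectors with

$$\sigma\theta_{2i-1}=\tau B_i,\qquad\sigma\theta_{2i}=\tau(B_i-1),\qquad B_i\in\{0,1\}.$$

Each pair contains exactly one zero. Thus $\sigma\sum_{m\in S}Z_m$ equals $\tau^2V$ plus independent noise of variance $1/k$. This gives $v_S\le1-R^2+o(1)$.

Now let the $B_i$ be independent fair coins. Put $K=\sum B_i$ and $W_i=\tau B_i+\epsilon_i$. Since

$$\tau B_i+\epsilon_i-\bar\epsilon+\tau^2V/k=W_i-\bar W+\tau^2(V+K/\tau)/k,$$

the vector $Z$ is a function of $W$, $\epsilon'$ and $V+K/\tau$. Let $f$ be the density of $V+K/\tau$ given $W$. Conditioning on this larger set of variables gives

$$E|E(F\mid Z)|\le E\|f'\|_1,\qquad\text{where }\|f'\|_1\le1 .$$

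Given $W$, the $B_i$ are independent, with log-odds $\tau(W_i-\tau/2)$. So the conditional law of $K$ is unimodal, and its largest atom is at most $C/s$, where $s^2=\operatorname{var}(K\mid W)$. Taylor's formula and $\|f''\|_1\le\|\phi''\|_1<1$ give

$$\|f'\|_1\le\tau\|f(\cdot+1/\tau)-f\|_1+1/\tau\le C\tau/s+1/\tau .$$

Each index with $|W_i-\tau/2|\le1/\tau$ contributes at least a fixed positive constant to $s^2$. The number of such indices is binomial with mean $M^{1-c/8-o(1)}$. Hence $\tau/s\to0$ in probability, and $E|E(F\mid Z)|\to0$. Lemma 2 completes the proof. ∎
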